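# Associative Memory with Very Little Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komlós and Paturi showed that a Hebbian network on a $d$-regular graph with $n$ vertices corrects a linear number of worst-case errors if all nontrivial eigenvalues are at most $cd/\log n$ in absolute value. We ask how much of this connectivity is needed when other symmetric weights are allowed. In the synchronous mode, very little is. Every $d$-regular graph with two-sided relative spectral gap $\gamma$ stores $c\gamma^{16}d/\log^3 n$ random memories and recalls them exactly from any $\rho n$ errors, for each fixed $\rho<1/8$. The same radius is attained, with $cd/\log^{35}n$ memories and $O(\log^3 n)$ steps, on $d$-regular graphs of treewidth $d$, the least possible. We also prove three lower bounds. A gap of order $1/d$ does not always suffice. Small cuts force large integer weights. Finally, the energy barriers of Komlós and Paturi cannot exist on graphs that are easily broken into small pieces.

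## 1. INTRODUCTION

Consider $n$ neurons on the vertices of a graph $G=(V,E)$. Each edge carries a real weight $w_{jk}=w_{kj}$, and the other entries of the matrix $W$ are zero. A state is a vector $x\in\{\pm1\}^n$. A *synchronous step* replaces every $x_j$ by $\operatorname{sgn}((Wx)_j)$, where $\operatorname{sgn}(0)=+1$. Thus all thresholds are zero. A state is *stable* if a step leaves it unchanged. The *energy* of $x$ is $\mathcal E(x)=-\frac12\langle x,Wx\rangle$.

We wish to store $m$ *fundamental memories* $v^1,\dots,v^m$, drawn independently and uniformly from $\{\pm1\}^n$. The graph is fixed first, and the weights may depend on the memories. The usual choice is Hebb's rule, which puts $w_{jk}=\sum_i v^i_jv^i_k$ on each edge. A memory has *radius of attraction* at least $r$ if every state within Hamming distance $r$ of it reaches it and stays there. The errors may be placed by an adversary who knows the whole network.

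It is natural to expect that a radius proportional to $n$ requires a highly connected graph. If a region has few edges leaving it, the adversary can fill it with a different memory, and almost every neuron in the region will see nothing wrong. We show that this expectation is false for synchronous recall, and we identify some things for which connectivity is needed.

## 2. PREVIOUS RESULTS

On the complete graph, Hebb's rule stores on the order of $n/\log n$ memories exactly [10], and they have a linear radius of attraction [6]. Montgomery and Vijaya Kumar [11] showed that this radius cannot in general exceed $n/8$; see the discussion in [7].

Let $G$ be $d$-regular, with adjacency eigenvalues $d=\lambda_1\ge\dots\ge\lambda_n$, and put $\mu=\max_{i\ge2}|\lambda_i|$. Komlós and Paturi [7] proved the following for Hebb's rule when $m+\mu\le cd/\log n$.

- The memories have a linear radius of attraction, under both synchronous and one-at-a-time updates.
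- Each memory has an *energy barrier*: for some constants $\rho_a<\rho_b$, all states within distance $\rho_an$ of it have lower energy than all states at distance $\rho_bn$.

They gave examples of poorly connected graphs on which recall fails. They also observed that degree about $\log n$ is necessary to store two random memories.

Löwe and Vermet [9] extended the synchronous result to irregular graphs, still assuming that $\lambda_1/\mu$ is at least of order $\log n$. With one memory, Hebb's rule gives majority dynamics, and a small constant ratio $\mu/d$ is enough [12]. Expanders also underlie the codes of Sipser and Spielman [15] and the networks of Chaudhuri and Fiete [3]. We know of no earlier symmetric network on sparse regular graphs of sublinear treewidth that stores several random memories with a linear worst-case radius.

## 3. POORLY CONNECTED NETWORKS—SUMMARY

Fix $\rho<1/8$. Our constructions give synchronous recall from any $\rho n$ errors in two situations.

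- **A small spectral gap.** It suffices that $1-\mu/d\ge C(m\log^3 n/d)^{1/16}$. Hebb's rule has to be changed only at $O(n\log n/d)$ neurons.
- **A graph that is almost a tree.** On the graphs of Example 2 below, $cd/\log^{35}n$ memories can be recalled in $O(\log^3 n)$ steps. Up to powers of $\log n$, these are the capacity and time obtained in [7] on the best expanders.

The lower bounds hold for every storage rule with symmetric weights.

- There are graphs with $1-\mu/d\ge1/(10d)$ on which two random memories cannot both have radius $d+1$. So the first result cannot be extended below a fixed power of $1/d$.
- Integer weights on the graphs of Example 2 must reach size $\Omega(n/d^2)$. Ours have size $O(n\log^{10}n)$, which is optimal up to a power of $\log n$ when $d$ is polylogarithmic.
- If deleting $o(n)$ neurons leaves components of size $o(n)$, there is no energy barrier with linear radii.

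Hence the energy-barrier theorem of [7] requires high connectivity, while the linear radius in its synchronous theorem does not.

We have not optimized the exponents. The constructions need degree at least a power of $\log n$, and they do not cover the hypercube. We make no claim about asynchronous recall.

The construction makes the neurons less decisive. A few neurons, called *anchors*, supply the others with random biases. A neuron then responds almost linearly on average, with gain slightly above 1. A concentrated patch of errors spreads out before it can reinforce itself, and once it is dilute it dies. The main work is to show that the actual network follows this average description from *every* state. The deviation must also shrink with the number of errors, so that recall is exact.

Several ingredients are borrowed. Linearizing a threshold by a random offset is the classical device of dithering. Strong diffusion with weak amplification was used for density classification in cellular automata by Briceño et al. [2]. Our weighting of the tree follows the "almost mixing" idea of Olesker-Taylor and Zanetti [13]. The Main Lemma combines Maurey's sampling method [14] with a sample compression argument [8].

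**EXAMPLE 1.** Arrange the neurons in $s$ rows of length $s+1$, and join two neurons if they share a row or a column. For $s\ge3$ we have $d=2s-1$ and $\mu=s-1<d/2$. Under Hebb's rule with one memory, a wrong row stays wrong, so the radius is $O(\sqrt n)$. Theorem 1 stores $cd/\log^3n$ memories on this graph with radius $\rho n$.

**EXAMPLE 2.** Take a plane tree with all leaves at depth $D\ge2$, in which the root has three children and the other internal nodes have two. Join the leaves in a cycle, in their planar order. The result is a cubic Halin graph, and so has treewidth 3 (see [1]). Replace each node by a clique of $B$ neurons, called a *block*, and each edge by a complete bipartite graph.

The resulting graph $G_{D,B}$ is regular of degree $d=4B-1$, and its treewidth is at most $4B-1=d$. No $d$-regular graph has smaller treewidth. Only $3B^2$ edges leave the blocks of the subtree rooted at any non-root node. In particular, $1-\mu/d=O(d/n)$.

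**EXAMPLE 3.** Let $d\ge16$ be divisible by 4. Let $H$ be a $(d/2)$-regular graph on $N$ vertices with $\lambda_2(H)\le d/4$, for instance a complete graph. For each vertex $u$ of $H$, take a new clique $R_u$ on $d+1$ vertices. Delete a matching covering $d/2$ of its vertices, and join those vertices to $u$. The resulting graph is $d$-regular.

## 4. WEIGHTED GRAPHS AND THEIR SPECTRA

Let $c_{jk}=c_{kj}\ge0$ vanish off the edges of $G$, and in particular on the diagonal. Put
$$\pi_j=\sum_kc_{jk},\qquad P_{jk}=c_{jk}/\pi_j,$$
and normalize so that $\sum_j\pi_j=1$. We call $(c_{jk})$ a *$(K,\gamma)$-weighting*, where $0<\gamma\le1$, if

(a) $P_{jk}\le1/K$ for all $j,k$;

(b) apart from the eigenvalue 1 belonging to the constants, all eigenvalues of $P$ have absolute value at most $1-\gamma$;

(c) $\pi_j\ge1/(2n)$ for all $j$, and $\pi_j\le4\pi_k$ whenever $c_{jk}>0$.

Note that $K\le n$. Equal weights on a $d$-regular graph with $\mu<d$ form a $(d,1-\mu/d)$-weighting.

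We write $\pi(I)=\sum_{j\in I}\pi_j$ and $P(j,I)=\sum_{k\in I}P_{jk}$. The Euclidean norm is $|\cdot|$. For a scalar or vector valued function $f$ on $V$, put
$$\|f\|^2=\sum_j\pi_j|f_j|^2 .$$
The operator $P$ is a self-adjoint contraction in this norm. The number of edges leaving $I$ is $e(I,\bar I)$.

Throughout, $\ell=\log n$ and $n$ is large. In the proofs, $C$ denotes an absolute constant that may change from line to line.

## 5. RESULTS

*Constructions.* In Theorems 1–3, $0<\rho<1/8$ is fixed, and $c>0$ and the implied constants depend only on $\rho$. The conclusions hold with probability $1-o(1)$ over the memories, uniformly in the graph. All weights are symmetric and supported on the edges.

**THEOREM 1.** *Let $G$ be $d$-regular, let $\gamma=1-\mu/d$, and suppose that*
$$1\le m\le c\,\gamma^{16}d/\log^3n .$$
*Then there are weights for which every state within distance $\rho n$ of a fundamental memory converges to it in $O(\gamma^{-1}\log n)$ synchronous steps. They agree with Hebb's rule on all edges that avoid a fixed set of at most $48n\log n/d$ neurons.*

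**THEOREM 2.** *Let $G=G_{D,B}$ and $1\le m\le cd/\log^{35}n$. Then there are integer weights of absolute value $O(n\log^{10}n)$ for which every state within distance $\rho n$ of a fundamental memory converges to it in $O(\log^3n)$ synchronous steps.*

Both come from the following statement.

**THEOREM 3.** *Suppose that $G$ has a $(K,\gamma)$-weighting and $1\le m\le c\gamma^{16}K/\log^3n$. Then there are weights for which every state that differs from a fundamental memory on a set $I$ with $\pi(I)\le\rho$ converges to it in $O(\gamma^{-1}\log n)$ synchronous steps.*

*Lower bounds.*

**THEOREM 4.** *The graph of Example 3 has $\mu\le d-1/10$. With probability at least $1-(2/3)^N$, two random memories have the following property. For any weights that make both stable, there is a stable state at distance between $1$ and $d+1$ from one of them.*

**THEOREM 5.** *Let the weights be symmetric integers of absolute value at most $w$. Suppose that the state obtained from $v$ by reversing the neurons in $I$ converges synchronously to $v$. Then*
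$$w\cdot e(I,\bar I)\ge|\{j\in I:v_j=-1\}|.$$
*In particular, for fixed $\rho<1/8$ and $d\le\rho n$, giving a random memory radius $\rho n$ on $G_{D,B}$ requires $w=\Omega(n/d^2)$, with probability $1-o(1)$.*

**THEOREM 6.** *Let $r<s$ be positive integers with $r\le n/4$ and $s\le n/2$. Suppose that deleting at most $r$ vertices from $G$ leaves components of size at most $r/50$. Then, for all symmetric weights and every state $v$, the minimum energy at distance $s$ from $v$ is at most the maximum energy within distance $r$ of $v$.*

Theorem 6 applies to $G_{D,B}$ when $d=o(n)$ and $r$ is proportional to $n$. Choose a sufficiently large constant $i$. Delete the blocks at depth less than $i$, together with the first leaf of each subtree rooted at depth $i$.

## 6. PROOFS

We first study the average response of a neuron and show that it leads to a contraction. We then define the weights and prove the Main Lemma, which compares one step of the network with this contraction.

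### 6.1. Probabilistic Inequalities

Besides the usual Chernoff and Hoeffding bounds, we use four facts.

**(F1)** If $Z=\sum_i y_i\sigma_i$, where the $\sigma_i$ are independent uniform signs, then $\mathbf EZ^4\le3|y|^4$ and $\mathbf E|Z|\ge|y|/\sqrt2$. The second inequality is Szarek's [16].

**(F2)** If $Z$ is a sum of independent indicators, then $\mathbf P(Z\ge2\mathbf EZ+u)\le e^{-u}$. This follows from $\mathbf Ee^Z\le e^{(e-1)\mathbf EZ}$.

**(F3)** (Hsu, Kakade and Zhang [5].) Suppose that $\mathbf Ee^{\langle b,X\rangle}\le e^{\sigma^2|b|^2/2}$ for all vectors $b$. If the matrix $Q$ has operator norm at most 1, then
$$\mathbf P\big(|QX|^2>\sigma^2(2\operatorname{tr}Q^TQ+3u)\big)\le e^{-u}.$$

**(F4)** (Matrix Chernoff bound [17].) Let $Y_k$ be independent positive semidefinite matrices of order $N$ and norm at most $R$, such that $\sum_k\mathbf EY_k$ has norm 1. For $0<\tau\le1$, the norm of $\sum_kY_k$ exceeds $1+\tau$ with probability at most $Ne^{-\tau^2/(3R)}$.

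### 6.2. The Average Response

Let $\xi\in\{\pm1\}^m$ have first coordinate 1 and independent uniform remaining coordinates. Its coordinates are orthonormal random variables, and $|\langle\xi,y\rangle|$ has the law of $|Z|$ in (F1).

For $0<\varepsilon\le1/20$, let $g$ be the distribution function of the uniform law on $[\varepsilon,1-\varepsilon]$. Define
$$\Psi(y)=\mathbf E\big[\xi\,g(\langle\xi,y\rangle)\big],\qquad y\in\mathbf R^m .$$
Then $\Psi(0)=0$, and Bessel's inequality gives
$$|\Psi(y)|^2\le\mathbf E\,g(\langle\xi,y\rangle)^2\le1,\qquad|\Psi(y)-\Psi(y')|\le2|y-y'|.\tag{1}$$
We apply $\Psi$ to functions on $V$ pointwise.

In proving Theorem 3 we may assume $\rho\ge1/16$. Fix constants
$$\sqrt\rho<\alpha<\alpha'<1/\sqrt8 .$$

**LEMMA 1.** *There is $\kappa\in(0,1)$, depending only on $\alpha'$, with the following property. If $\varepsilon=c_1\gamma$, where $c_1$ is sufficiently small in terms of $\alpha$ and $\alpha'$, then every $h:V\to\mathbf R^m$ with $\|h\|\le\alpha$ satisfies*
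$$\|\Psi(Ph)\|^2\le(1-\kappa\varepsilon)\|h\|^2 .$$

*Proof.* Write $Z=\langle\xi,y\rangle$. By (1),
$$|\Psi(y)|^2\le(1-2\varepsilon)^{-2}\,\mathbf E(|Z|-\varepsilon)_+^2\le(1+5\varepsilon)|y|^2.\tag{2}$$
If $|y|\le\alpha'$, then (F1) gives
$$\mathbf E(|Z|-\varepsilon)_+^2\le\mathbf E\Big(|Z|-\frac{\varepsilon|y|}{\alpha'}\Big)^2\le\Big(1-\frac{\sqrt2\,\varepsilon}{\alpha'}+\frac{\varepsilon^2}{\alpha'^2}\Big)|y|^2 .$$
Since $\sqrt2/\alpha'>4$, for a suitable $\kappa$ and all small $\varepsilon$ we obtain
$$|\Psi(y)|^2\le(1-\kappa\varepsilon)|y|^2\qquad\text{if }|y|\le\alpha'.\tag{3}$$

Put $f=Ph$. Both $f$ and $h$ have mean $\bar h=\sum_j\pi_jh_j$, and $|\bar h|\le\alpha$. By (b),
$$\Delta:=\|h\|^2-\|f\|^2=\|h-\bar h\|^2-\|f-\bar h\|^2\ge\gamma\|f-\bar h\|^2 .$$
If $|f_j|>\alpha'$, then $|f_j-\bar h|\ge(1-\alpha/\alpha')|f_j|$. Use (2) at these neurons and (3) at the others. This gives
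$$\|\Psi(f)\|^2\le(1-\kappa\varepsilon)(\|h\|^2-\Delta)+\frac{6\varepsilon\Delta}{\gamma(1-\alpha/\alpha')^2}.$$
The total coefficient of $\Delta$ is nonpositive once $c_1\le(1-\alpha/\alpha')^2/12$. ∎

### 6.3. The Weights

Take $\varepsilon=c_1\gamma$ as in Lemma 1, with $c_1$ also so small that $(1+5c_1)\rho<\alpha^2$. Set
$$\eta=\zeta\varepsilon^3,\qquad\beta=\eta\varepsilon^2,\qquad q=\eta/\ell,\qquad p=24\ell/K,$$
where $\zeta=\zeta(\rho)>0$ is a sufficiently small constant. With $c=\zeta^4c_1^{16}$, the hypothesis of Theorem 3 reads
$$m\ell^3/K\le\eta^2\beta^2.\tag{4}$$

**LEMMA 2.** *There are a set $A\subset V$ and a map $a:V\setminus A\to A$ with these properties: $P(j,A)\le2p$ for all $j$; $c_{j,a(j)}>0$ for all $j\notin A$; and each element of $A$ has at most $K/\ell$ preimages. In particular, $\pi(A)\le2p$.*

*Proof.* Put each neuron in $A$ independently with probability $p$. By (a) and Chernoff's bound, $p/2\le P(j,A)\le2p$ fails with probability at most $2e^{-pK/8}=2n^{-3}$. Fix $A$ for which it holds at every $j$.

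Choose $a(j)=k\in A$ with probability $P_{jk}/P(j,A)$, independently for different $j$. By (c), $P_{jk}\le4P_{kj}$. So the expected number of preimages of $k$ is at most $8/p=K/(3\ell)$. Since $K\ge\ell^3$, Chernoff's bound gives the required map. Finally, $\pi(A)=\sum_j\pi_jP(j,A)$. ∎

The elements of $A$ are the anchors. For $j\notin A$, let $\theta_j$ be uniform on $[-(1-2\varepsilon),1-2\varepsilon]$, independently of everything else. Define the weights in three steps.

1. Start with $w_{jk}=c_{jk}\sum_iv^i_jv^i_k$.
2. Multiply the weight of every edge that meets $A$ by $\Lambda=100\sqrt K$.
3. For each $j\notin A$, add $\pi_j\theta_j$ to the weight of the edge $\{j,a(j)\}$.

For later rounding, we allow any further symmetric perturbation whose absolute values in row $j$ sum to at most $\beta\pi_j/2$.

We analyze the memory $v=v^1$. All events used will have probability $1-O(n^{-2})$, so a union bound covers all $m\le n$ memories.

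Put $\xi_j=v_j\cdot(v_j^1,\dots,v_j^m)$. These are independent copies of $\xi$. From now on we write $\theta_j$ for $v_jv_{a(j)}\theta_j$. These variables keep their joint law and are independent of the $\xi_j$.

For $I\subset V$, define $y(I):V\to\mathbf R^m$ by
$$y(I)_j=\sum_{k\in I}P_{jk}\xi_k,$$
and put
$$M(I)=\pi(I)+\sqrt K\,\pi(I\cap A).$$
Consider the state whose set of errors is $I$, and let $I'$ be the set of errors after one step. Let $\sigma_k=-1$ for $k\in I$ and $\sigma_k=1$ otherwise. Write
$$z_j=\langle\xi_j,y(I)_j\rangle\quad(j\in V),\qquad t_j=\tfrac12(1+\theta_j\sigma_{a(j)})\quad(j\notin A).$$

**LEMMA 3.** *With probability $1-O(n^{-2})$, we have $|\langle\xi_j,\xi_k\rangle|\le3\sqrt{m\ell}$ for all $j\ne k$, and the following hold for all $I,J\subset V$.*

(i) $\|y(I)-y(J)\|^2\le(1+\ell^{-1/2})\,\pi(I\triangle J)$.

(ii) *A neuron $j\notin A$ belongs to $I'$ if $z_j>t_j+\beta/2$, and does not if $z_j<t_j-\beta/2$.*

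(iii) $\sqrt K\,\pi(I'\cap A)\le\pi(I)/10$.

*Proof.* Put $\nu_j=\sum_kP_{jk}\langle\xi_j,\xi_k\rangle-1$. Given $\xi_j$, this is a weighted sum of independent signs, with variance at most $m/K$. With the required probability, Hoeffding's inequality gives the bound on the inner products, together with
$$|\nu_j|\le3\sqrt{m\ell/K}\quad(j\in V),\qquad\Big|\sum_{j:\,a(j)=k}\frac{\pi_j}{\pi_k}\theta_j\Big|\le12\sqrt K\quad(k\in A).$$
The last sum has at most $K/\ell$ terms, each bounded by 4.

(i) Consider the operator $(Tf)_j=\sum_kP_{jk}\xi_kf_k$. In orthonormal coordinates for $\|\cdot\|$, its $k$th column is $b_k\otimes\xi_k$, where $b_k(j)=\sqrt{\pi_j/\pi_k}\,P_{jk}$. We have
$$|b_k|^2=\sum_jP_{kj}P_{jk}\le1/K,$$
and $\sum_kb_kb_k^T$ has norm 1. Also $\mathbf E\xi_k\xi_k^T$ is the identity. Apply (F4) to $TT^*=\sum_kb_kb_k^T\otimes\xi_k\xi_k^T$, with $R=m/K\le\ell^{-3}$ and $\tau=\ell^{-1/2}$. Then take $f=1_I-1_J$.

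(ii) For $j\notin A$, the definition of the weights gives
$$v_j(Wx)_j/\pi_j=1-2z_j+\theta_j\sigma_{a(j)}+e_j=2(t_j-z_j)+e_j .$$
Here $e_j$ collects $\nu_j$, the effect of the multiplication by $\Lambda$, and the perturbation. By (4),
$$|e_j|\le|\nu_j|+2p\Lambda\cdot3\sqrt{m\ell}+\beta/2\le C\eta\beta+\beta/2\le\beta .$$

(iii) For $k\in A$, let $I_k=\{j\in I\setminus A:a(j)=k\}$. Since $|\nu_k|\le1/10$,
$$v_k(Wx)_k/\pi_k\ge\Lambda(0.9-2|z_k|)-13\sqrt K-2\pi(I_k)/\pi_k .$$
If $k\in I'$, the left side is nonpositive, and hence
$$\pi_k\le3\pi_k|z_k|+\frac{\pi(I_k)}{30\sqrt K}.$$
The sets $I_k$ are disjoint. Also, by the symmetry of $c_{jk}$ and (4),
$$\sum_{k\in A}\pi_k|z_k|\le3\sqrt{m\ell}\sum_{j\in I}\pi_jP(j,A)\le\frac{C\eta\beta}{\sqrt K}\,\pi(I).$$
Summing over $k\in I'\cap A$ proves (iii). ∎

### 6.4. One Step of the Network

**MAIN LEMMA.** *There is an absolute constant $C_0$ such that, with probability $1-O(n^{-2})$, every $I\subset V$ satisfies*
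$$\|y(I')-P\Psi(y(I))\|^2\le C_0\,\eta\,M(I),\tag{5}$$
$$M(I')\le C_0\|y(I)\|^2/\varepsilon+M(I)/4.\tag{6}$$

*Proof.* There are too many sets $I$ for a direct union bound. We describe $I$ approximately by a small sample $S$ and by its set $R$ of wrong anchors, and take a union bound over these descriptions.

*Step 1: estimates for all descriptions.* Let $S\subset V$ and $R\subset A$ be arbitrary. Put
$$\tilde y=y(S)/q,\qquad\tilde z_j=\langle\xi_j,\tilde y_j\rangle .$$
Define $t_j$ by taking $\sigma=-1$ on $R$ and $\sigma=1$ on $A\setminus R$. Split $V\setminus(S\cup A)$ into the set $J$ on which $|\tilde y_j|>\beta$ and the remainder $J_0$. Let
$$F=\{j\in J:\tilde z_j>t_j\},$$
$$U=\{j\in J:|\tilde z_j-t_j|\le\beta\}\cup\{j\in J_0:|\tilde z_j|\ge\varepsilon/2\}.$$
Thus $F$ is the predicted set of errors, and $U$ is the set where the prediction is unsafe. Put $X_j=\xi_j1_F(j)-\Psi(\tilde y_j)$ for $j\in J$, and $X_j=0$ elsewhere.

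Write $L=\ell(\pi(S)+\pi(R))$. We claim that, with probability $1-O(n^{-2})$, all pairs $(S,R)$ satisfy
$$\pi(F)\le C(\|\tilde y\|^2/\varepsilon+L),\qquad\pi(U)+\|PX\|^2\le C(\eta\|\tilde y\|^2+L).\tag{7}$$

We treat neurons of comparable weight together. For $\omega$ an integer power of 2, let
$$V_\omega=\{j:\omega\le\pi_j<2\omega\},\qquad V_\omega^+=\{j:\omega/4\le\pi_j<8\omega\}.$$
Each neuron lies in at most five sets $V_\omega^+$. By (c), the restrictions of $\tilde y,J,F,U,X$ to $V_\omega$ depend on $(S,R)$ only through
$$S_\omega=S\cap V_\omega^+,\qquad R_\omega=R\cap V_\omega^+ .$$
If $S_\omega$ is empty, all these restrictions vanish.

Otherwise fix $(S_\omega,R_\omega)$, put $u=10\ell(|S_\omega|+|R_\omega|)$, and condition on $(\xi_k)_{k\in S_\omega}$. This determines $\tilde y$ and $J$ on $V_\omega$. For $j\in V_\omega\setminus(S\cup A)$, the variables $\xi_j$ and $t_j$ remain independent, and $t_j$ is uniform on $[\varepsilon,1-\varepsilon]$.

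Since $g(z)\le2z^2/\varepsilon$, we have $\mathbf P(j\in F)\le2|\tilde y_j|^2/\varepsilon$. For $j\in J$,
$$\mathbf P(j\in U)\le4\beta\,\mathbf P(|\tilde z_j|\ge\varepsilon/2)\le16\eta|\tilde y_j|^2 .$$
For $j\in J_0$, the fourth moment bound in (F1) gives
$$\mathbf P(j\in U)\le48|\tilde y_j|^4/\varepsilon^4\le48\eta^2|\tilde y_j|^2 .$$
By (F2), except with probability $2e^{-u}$,
$$\begin{aligned}\pi(F\cap V_\omega)&\le C(\|\tilde y1_{V_\omega}\|^2/\varepsilon+\omega u),\\ \pi(U\cap V_\omega)&\le C(\eta\|\tilde y1_{V_\omega}\|^2+\omega u).\end{aligned}\tag{8}$$

The vectors $X_j$, $j\in J\cap V_\omega$, are independent and have mean zero. For any $b$, the variable $\langle b,\xi_j\rangle1_F(j)$ is bounded in absolute value by $|\langle b,\xi_j\rangle|$, which has a sub-Gaussian tail. Hence $\mathbf Ee^{\langle b,X_j\rangle}\le e^{C|b|^2}$.

Apply (F3) to these vectors, with $Q$ the tensor product of the identity on $\mathbf R^m$ and the matrix
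$$\Big(\sqrt{\pi_i/(2\omega)}\;P_{ij}\Big)_{i\in V,\ j\in J\cap V_\omega}.$$
Its norm is at most 1, because $P$ is a contraction. By (a),
$$\operatorname{tr}Q^TQ\le\frac{m\,\pi(J\cap V_\omega)}{2\omega K}\le\frac{m\,\|\tilde y1_{V_\omega}\|^2}{2\omega K\beta^2}.$$
Using (4), we find that, except with probability $e^{-u}$,
$$\|P(X1_{V_\omega})\|^2\le C(\eta\|\tilde y1_{V_\omega}\|^2+\omega u).\tag{9}$$

There are at most $n$ nonempty classes $V_\omega$. For each, there are at most $(2n)^s$ pairs with $|S_\omega|+|R_\omega|=s$. The total failure probability is therefore at most
$$3n\sum_{s\ge1}(2n)^sn^{-10s}=O(n^{-8}).$$
Now sum (8) and (9) over $\omega$. We have $\sum_\omega\omega u\le CL$. The function $P(X1_{V_\omega})$ is supported on $V_\omega^+$, so $\|PX\|^2\le5\sum_\omega\|P(X1_{V_\omega})\|^2$. This proves (7).

*Step 2: choosing a description.* Fix an outcome for which (7) and Lemma 3 hold. Given $I$, write $y=y(I)$ and $M=M(I)$, and take $R=I\cap A$. Put each element of $I$ in $S$ independently with probability $q$.

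Then $\tilde y$ and $\tilde z$ are unbiased estimates of $y$ and $z$. Since $\sum_j\pi_j\sum_{k\in I}P_{jk}^2\le\pi(I)/K$,
$$\mathbf E_S\big(\|\tilde y-y\|^2+\|\tilde z-z\|^2\big)\le\frac{m+9m\ell}{qK}\,\pi(I)\le\eta\beta^2\pi(I).$$
By Markov's inequality, some $S$ satisfies
$$\pi(S)\le3q\pi(I),\qquad\|\tilde y-y\|^2+\|\tilde z-z\|^2\le3\eta\beta^2\pi(I).\tag{10}$$
For this choice $L\le3\eta M$, since $\ell\le\eta\sqrt K$ by (4). Also $\|\tilde y\|^2\le C\pi(I)$, by Lemma 3(i) and (10). Thus (7) gives
$$\pi(F)\le C\|y\|^2/\varepsilon+C\eta M,\qquad\pi(U)+\|PX\|^2\le C\eta M.\tag{11}$$

*Step 3: the prediction is accurate.* By Lemma 3(ii), and because $t_j\ge\varepsilon\ge2\beta$,
$$I'\triangle F\subset S\cup(I'\cap A)\cup U\cup\{j:|z_j-\tilde z_j|>\beta/2\}.$$
By (10), (11) and Lemma 3(iii), each of these four sets has measure at most $C\eta M$. Hence
$$\pi(I'\triangle F)\le C\eta M.\tag{12}$$
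It follows that
$$M(I')\le C\|y\|^2/\varepsilon+(C\eta+1/10)M,$$
which gives (6).

For (5), put $\tilde h=\Psi(\tilde y)$. Since $y(F)=PX+P(\tilde h1_J)$,
$$y(I')-P\Psi(y)=\big[y(I')-y(F)\big]+PX+P\big[\tilde h-\Psi(y)\big]-P(\tilde h1_{V\setminus J}).$$
The first term has squared norm at most $C\eta M$, by (12) and Lemma 3(i). The second does by (11), and the third by (1) and (10).

For the last term, split $V\setminus J$ into $S$, $A\setminus S$ and $J_0$.

- By (1), $\|\tilde h1_S\|^2\le\pi(S)$.
- By the Cauchy–Schwarz inequality and Lemma 2, $\|P(\tilde h1_{A\setminus S})\|^2\le2p\|\tilde h\|^2\le8p\|\tilde y\|^2$.
- For $j\in J_0$, (1) and (F1) give $|\tilde h_j|^2\le3|\tilde y_j|^4/\varepsilon^4\le3\eta^2|\tilde y_j|^2$.

Each contribution is at most $C\eta M$. This proves (5). ∎

### 6.5. Proofs of Theorems 1–3

*Proof of Theorem 3.* Assume the events of Lemma 3 and the Main Lemma. Let $I_t$ be the set of errors at time $t$, where $\pi(I_0)\le\rho$. Put
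$$y_t=y(I_t),\qquad h_t=\Psi(y_t),\qquad r_t=\alpha(1-\kappa\varepsilon/4)^t,\qquad C_1=16C_0+32 .$$
We prove by induction that
$$\|h_t\|\le r_t,\qquad\|y_t\|\le2r_t,\qquad M(I_t)\le C_1r_t^2/\varepsilon.\tag{13}$$

Lemma 3(i) gives $\|y_0\|^2\le(1+o(1))\rho$. The first two bounds at $t=0$ follow from (2) and the choice of $c_1$. The third holds because $M(I_0)\le1+2p\sqrt K\le2$ and $\alpha\ge1/4$.

Suppose that (13) holds at time $t$. For $\zeta$ small enough, (5) gives
$$\|y_{t+1}-Ph_t\|\le\sqrt{C_0C_1\zeta}\;\varepsilon r_t\le\kappa\varepsilon r_t/8 .$$
Thus $\|y_{t+1}\|\le2r_{t+1}$. By Lemma 1 and (1),
$$\|h_{t+1}\|\le(1-\kappa\varepsilon/2)r_t+\kappa\varepsilon r_t/4=r_{t+1}.$$
By (6),
$$M(I_{t+1})\le(4C_0+C_1/4)\,r_t^2/\varepsilon\le C_1r_{t+1}^2/\varepsilon .$$
This completes the induction.

By (4), $1/\varepsilon\le n$. So from some time $t=O(\gamma^{-1}\log n)$ onward, $\pi(I_t)<1/(2n)$. By (c), $I_t$ is then empty. ∎

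*Proof of Theorem 1.* Apply Theorem 3 with $c_{jk}=1/(nd)$ on every edge, and multiply all weights by $nd$. Edges that avoid $A$ keep their Hebbian weights, and $|A|\le2pn=48n\ell/d$. ∎

*Proof of Theorem 2.* Choose $\delta>0$ with $\rho+\delta<1/8$. Let the tree have $N$ nodes, of which $N_i=3\cdot2^{i-1}$ are at depth $i\ge1$. Give each tree edge $e$ between depths $i-1$ and $i$ the value
$$b_e=\frac{\delta}{4DN_i}.$$
Let $b(u)$ be the sum of these values at the node $u$, and put
$$\Pi(u)=\frac{1-\delta}{N}+2b(u).$$
Then $\sum_u\Pi(u)=1$. Define $c_{jk}$ as follows.

- Between the two blocks of a tree edge $e$, set $c_{jk}=b_e/B^2$.
- For distinct neurons in the block $u$, set $c_{jk}=(\Pi(u)-b(u))/(B(B-1))$.
- On the remaining edges, set $c_{jk}=0$.

A neuron of block $u$ has $\pi_j=\Pi(u)/B\ge(1-\delta)/n$. Hence $\pi(I)\le|I|/n+\delta$ for every $I$. The values of $b(u)$ at the ends of a tree edge differ by a factor of at most 4, so (c) holds. Condition (a) holds with $K=B-1$.

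To check (b), first take a function supported on one block and summing to zero. It is an eigenfunction of $P$, with eigenvalue at most $1/(B-1)\le1/2$ in absolute value. On functions constant on blocks, $P$ acts as a reversible chain on the tree. Its holding probabilities are at least $1/2$, so its spectrum is nonnegative.

By symmetry, the subtree below an edge ending at depth $i$ has $\Pi$-measure at most $1/N_i$. Let $\nabla_ef$ be the difference of $f$ across $e$. The Cauchy–Schwarz inequality along paths to the root gives
$$\operatorname{Var}_\Pi f\le\sum_u\Pi(u)\big(f(u)-f(\mathrm{root})\big)^2\le\frac{4D^2}{\delta}\sum_eb_e(\nabla_ef)^2 .$$
The last sum is the Dirichlet form of the chain. So (b) holds with $\gamma=\delta/(4D^2)=\Omega(\ell^{-2})$. Theorem 3, applied with radius $\rho+\delta$, gives the stated capacity and time.

Finally, round every weight to the nearest multiple of $\beta/(2nd)$. This is a perturbation allowed in Section 6.3. Before rounding,
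$$|w_{jk}|\le\max_i\pi_i\cdot\big(3\Lambda\sqrt{m\ell}/K+1\big)\le2/B .$$
After rescaling, the weights are integers of size $O(n/\beta)=O(n\ell^{10})$. ∎

### 6.6. Proofs of the Lower Bounds

*Proof of Theorem 4.* Let $f$ be a real function on $V$. For a set $E'$ of edges, let $Q(E')=\sum_{\{j,k\}\in E'}(f_j-f_k)^2$.

In $R_u$, assign each of the $d/2+1$ non-neighbours of $u$ to a neighbour of $u$, with at most two assigned to each. The resulting paths of length at most 2 give
$$\sum_{k\in R_u}(f_k-f_u)^2\le5Q(E_u),$$
where $E_u$ is the set of edges meeting $R_u$. If $\bar f$ is the mean of $f$ on $H$, then $\sum_{u\in H}(f_u-\bar f)^2\le(4/d)\,Q(E(H))$. Therefore
$$\sum_{j\in V}(f_j-\bar f)^2\le10\sum_uQ(E_u)+\frac{8(d+2)}{d}Q(E(H))\le10Q(E).$$
So $\lambda_2\le d-1/10$. The graph is the edge-disjoint union of $H$, a family of disjoint stars, and the graphs on the sets $R_u$. Hence
$$\lambda_n\ge-d/2-\sqrt{d/2}-2\ge-(d-1).$$

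The rest extends the argument of [7, Example 3]. Call the two memories $v$ and $v'$. With probability at least $1-(2/3)^N$, there is $u$ such that they agree at $u$ and differ somewhere in $R_u$. Exchange their restrictions to $R_u$, obtaining states $x$ and $x'$.

If $v$ and $v'$ are stable, then in both $x$ and $x'$ every neuron other than $u$ keeps its state. At $u$,
$$(Wx)_u+(Wx')_u=(Wv)_u+(Wv')_u .$$
Both terms on the right have sign $v_u$, so at least one term on the left does. The corresponding state is stable, and it lies at distance between 1 and $d+1$ from one of the memories. ∎

*Proof of Theorem 5.* We use the standard Lyapunov function for synchronous updates [4]. Let $x^0,x^1,\dots$ be the trajectory, and put $x^{-1}=x^0$ and $L_t=\langle x^{t-1},Wx^t\rangle$. Then
$$L_{t+1}-L_t=\sum_j(x_j^{t+1}-x_j^{t-1})(Wx^t)_j .$$
Every term is nonnegative, and a term with $x_j^{t-1}=1$ and $x_j^{t+1}=-1$ is at least 2. Each $j\in I$ with $v_j=-1$ produces such a term at an even time and at an odd time. Hence
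$$4|\{j\in I:v_j=-1\}|\le\langle v,Wv\rangle-\langle x^0,Wx^0\rangle=4\sum_{j\in I,\,k\notin I}w_{jk}v_jv_k\le4w\,e(I,\bar I).$$

On $G_{D,B}$, let $I$ be the union of the blocks of a subtree, with $\rho n/3\le|I|\le\rho n$. Then $e(I,\bar I)=3B^2$. With probability $1-o(1)$, at least a third of the coordinates of $v$ in $I$ equal $-1$. ∎

*Proof of Theorem 6.* Reversing the neurons in $I$ changes the energy of $v$ by
$$\Phi(I)=2\sum_{j\in I,\,k\notin I}w_{jk}v_jv_k .$$
We have $\Phi(I)=\Phi(\bar I)$, and $\Phi$ is additive on disjoint sets with no edges between them. Let $\Phi^*=\max_{|I|\le r}\Phi(I)\ge0$. We must find a set $I$ of size $s$ with $\Phi(I)\le\Phi^*$.

Let $S$ be the deleted set, $n'=n-|S|\ge3n/4$, and $b=\lfloor r/50\rfloor$. Merge the components of $G-S$ into groups $R_1,\dots,R_k$ of size at most $b$, so that at most one group has size at most $b/2$. Then $k\le2n'/b+1$, and
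$$\sum_i\Phi(R_i)=\Phi(S)\le\Phi^* .$$
Put $\Phi_i^*=\max_{I\subset R_i}\Phi(I)\ge0$. Any 50 groups contain at most $r$ vertices in total. By additivity,
$$\sum_i\Phi_i^*\le(k/50+1)\Phi^* .$$

Arrange $V\setminus S$ on a circle with each group consecutive, and consider the $n'$ arcs of length $s$. The group $R_i$ is contained in $s-|R_i|+1\ge s-b$ arcs, and it meets at most $s+b$ arcs. Thus
$$\sum_{\text{arcs }I}\Phi(I\cap R_i)\le(s-b)\Phi(R_i)+2b\Phi_i^* .$$
Summing over $i$, the average of $\Phi(I)$ over the arcs is at most
$$\Big[\frac{s}{n'}+\frac{2b}{n'}\Big(\frac{k}{50}+1\Big)\Big]\Phi^*\le\Big(\frac23+\frac1{10}\Big)\Phi^*\le\Phi^* .$$
Some arc is therefore the required set. ∎
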